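\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title{Sharp Rates for Tree Pruning under Localized Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to prune a classification tree when the training data come from a source $P$ and a target $Q$ that share a regression function. Galbraith and Kpotufe measured the shift by an \emph{aggregate transfer exponent} $\gamma(t)$, localized to the points of margin at most $t$, and bounded the excess risk through its value at one critical margin. We show that the minimax risk is, up to constants, an explicit integral over all margins, which can be polynomially smaller than their bound. A top-down pruning rule that knows only the smoothness attains it. We then give a rule with no tuning parameters whose risk exceeds the minimax risk by at most a second explicit integral. For piecewise regular $\gamma$, no adaptive procedure avoids this term. In particular, for constant $\gamma$ we find the exact order of the target sample size at which the logarithmic cost of adaptation disappears.
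\end{abstract}

\section{Introduction}

The accuracy of a classification tree depends on where it is pruned. This choice is delicate under \emph{covariate shift}, where $n_P$ labeled points come from a source $P$, another $n_Q$ come from the target $Q$, and the two laws differ only in their $X$-marginals. The source sample may be large but badly placed, while the target sample may be too small to validate a choice of subtree.

Galbraith and Kpotufe \cite{GK} gave an efficient adaptive pruning rule for this setting. Their main theorem rests on the observation that the shift matters most near the decision boundary. It splits the space at one margin $\epsilon$, and uses a localized exponent $\gamma(\epsilon)$ below $\epsilon$ and the global exponent above it. They give no lower bound for the localized problem, and their adaptive bounds carry logarithmic factors even when $\gamma$ is constant.

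We determine the rate of the localized problem. With smoothness $\alpha$, noise exponent $\beta$ and target dimension $d$, the minimax excess risk for every bounded nondecreasing $\gamma(\cdot)\ge d$ is of order
\[
\int_0^1\min\Big\{t^\beta,\ \frac{1}{n_P\,t^{2+\gamma(t)/\alpha}},\ \frac{1}{n_Q\,t^{2+d/\alpha}}\Big\}\,dt .
\]
Our main result, Theorem \ref{thm:main}, concerns a pruning rule that knows none of these quantities. With $n=n_P+n_Q$, its risk is bounded by this integral plus
\[
\int_0^1\min\Big\{t^\beta,\ \frac{\log n}{n_P\,t^{2+\gamma(t)/\alpha}},\ \frac{\log n}{n_Q\,t^{2}}\Big\}\,dt .
\]
The extra term is necessary for all piecewise regular $\gamma$, including step functions. It does not involve $d$. As a consequence, a target sample far too small to improve the minimax rate can still remove the whole cost of adaptation.

The main obstacle is model selection. The usual hold-out bounds pay for all points on which two candidates disagree, including those of very small margin, and this can exceed the rate we aim for. We avoid this by starting from a conservative pilot tree and testing its prunings \emph{in increasing order of their disagreement with the pilot}.

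\subsection{Background and Related Work}

Without shift, the minimax rates under our smoothness and noise conditions are due to \cite{AT}. Under covariate shift, \cite{KM} obtained minimax rates in terms of a transfer exponent, together with a nearest-neighbour rule that adapts up to logarithms. The results of \cite{RCS} allow tail conditions and changes in the regression function, again up to logarithms. Averaged measures of shift appear in \cite{PMW} for regression and in \cite{GK}, which is the closest work to ours and supplies our setting and our cell envelopes. A later refinement \cite{FASF} lets each point borrow source mass from a vicinity that grows with its margin. It gives upper bounds for a tuned nearest-neighbour rule in terms of global exponents. For regression, \cite{Zam} gives minimax rates up to logarithms under moment conditions on the densities. Gaps between oracle and adaptive transfer rates for hierarchies of VC classes are shown in \cite{HKM}.

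Several of our ingredients are borrowed. The pilot is a tree version of the rule of \cite{BDFM}, and is close to the interval-based rules of \cite{KM,RCS,GK}. Refining a cell until its vote exceeds a known bias bound is familiar from bandits and active learning \cite{PR,LCK}. Analysing each point at a radius set by its margin follows \cite{CD,BDFM}. Keeping a source-based classifier unless the target data reject it is an idea of \cite{HK}, and margin-adaptive hold-out is analysed in \cite{BM}. Our lower bounds use Assouad's method \cite{Tsy} and the asymmetric two-point argument of \cite{Lep,BL}. To our knowledge, the two integral rates, the ordered selection rule and the threshold in $n_Q$ are new.

\subsection{Paper Outline}

Section \ref{sec:setup} fixes the model. Section \ref{sec:results} describes the procedures and states the results, from the oracle rate to the main theorem. Section \ref{sec:relation} compares them with earlier bounds. The proofs are in Section \ref{sec:analysis}, except for two elementary lemmas proved in Appendix \ref{app}.

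\section{Problem Setup and Notation}\label{sec:setup}

Let $\cX=[0,1]^D$, with the $\ell_\infty$ norm $\|\cdot\|$ and open balls $B(x,r)\subset\cX$. The laws $P,Q$ on $\cX\times\{0,1\}$ have marginals $P_X,Q_X$ and a common regression function $\eta(x)=\pr(Y=1\mid X=x)$. The support of $Q_X$ is $\cX_Q$. We observe $n_P$ draws from $P$ and $n_Q$ draws from $Q$, all independent. Either number may be zero, and $1/0=\infty$. Put
\[
n=n_P+n_Q,\qquad \ell=\log n,\qquad \mu=n_PP_X+n_QQ_X,\qquad M(x)=|\eta(x)-\tfrac12| .
\]
With $f^*=\ind\{\eta\ge1/2\}$, the \textbf{excess risk} of a classifier $f$ is
\[
\cE(f)=Q(f(X)\ne Y)-Q(f^*(X)\neq Y)=2\int M\,\ind\{f\ne f^*\}\,dQ_X .
\]

\subsection{Assumptions on the Regression Function}

\begin{definition}
Let $\alpha\in(0,1]$, $L\ge1$ and $\beta\ge0$. The function $\eta$ is \textbf{$(L,\alpha)$-H\"older} if $|\eta(x)-\eta(x')|\le L\|x-x'\|^\alpha$ on $\cX$. The \textbf{noise condition} holds if $Q_X(M\le t)\le C_\beta t^\beta$ for all $t>0$.
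\end{definition}

\subsection{Relating the Source to the Target}

The following notions are those of \cite{GK}. We say that $\cX_Q$ has \textbf{metric dimension} at most $d>0$ if, for each $r\le 1$, it is covered by at most $C_dr^{-d}$ balls of radius $r$ centred in $\cX_Q$. An \textbf{$r$-grid} of a set $H\subset\cX$ is a collection of measurable sets $E\subset\cX$ whose traces $E\cap H$ partition $H$, each having a centre $x_E\in H$ with $B(x_E,r)\subset E\subset B(x_E,2r)$.

\begin{definition}
A \textbf{profile} is a nondecreasing function $\gamma:(0,1]\to[0,\gamma^*]$, where $\gamma^*<\infty$. It is a \textbf{localized aggregate transfer exponent} for $(P,Q)$ if, for all $t\in(0,1]$, all $r\in(0,1)$ and all $r$-grids $\xi$ of $\cX_Q\cap\{M\le t\}$,
\begin{equation}\label{eq:grid}
\sum_{E\in\xi}\frac{Q_X(E)}{P_X(E)}\le C_\gamma\, r^{-\gamma(t)} .
\end{equation}
\end{definition}

\begin{definition}
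The \textbf{transfer class} $\cT$ consists of the pairs $(P,Q)$ that satisfy the H\"older, noise and dimension conditions together with \eqref{eq:grid}. It is \textbf{rich} if $d\le D$, $\gamma(t)\ge d$ for all $t$, and $C_\beta,C_d,C_\gamma$ exceed a threshold depending only on $(D,\alpha,\beta,d)$.
\end{definition}

Richness is needed only for lower bounds. We write $\lesssim$ and $\asymp$ for relations that hold up to constants, and all statements are for $n\ge n_0$. The constants and $n_0$ may depend on $(D,\alpha,L,\beta,C_\beta,d,C_d,\gamma^*,C_\gamma)$. They never depend on the profile or on how $n$ splits into $n_P$ and $n_Q$.

\section{Overview of Results}\label{sec:results}

For $t\in(0,1]$ let
\[
\phi(t)=\min\Big\{t^\beta,\frac{1}{n_Pt^{2+\gamma(t)/\alpha}},\frac{1}{n_Qt^{2+d/\alpha}}\Big\},\qquad
\psi(t)=\min\Big\{t^\beta,\frac{\ell}{n_Pt^{2+\gamma(t)/\alpha}},\frac{\ell}{n_Qt^{2}}\Big\},
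\]
and define
\[
\cR=\int_0^1\phi(t)\,dt,\qquad \cS=\int_0^1\psi(t)\,dt,\qquad \cS^*=\sup_{0<t\le1}t\,\psi(t).
\]
Note that $\cS\le\ell\,\cR$. The familiar exponents arise by splitting an integral where two terms cross: for $u>0$ and $g\ge0$,
\begin{equation}\label{eq:cross}
\int_0^\infty\min\{t^\beta,\,u\,t^{-2-g/\alpha}\}\,dt\asymp u^{a(g)},\qquad a(g)=\frac{\alpha(\beta+1)}{2\alpha+\alpha\beta+g}.
\end{equation}

\subsection{Tree-Based Classification}

We hold out $m=\lfloor n_Q/2\rfloor$ target points and call all other points the \emph{training sample}. Let $J=\lceil\ell^2\rceil$ and $r_j=2^{-j}$. For $0\le j\le J$, let $A_j(x)$ be the dyadic cube of side $r_j$ containing $x$. Its \emph{envelope} $\tilde A_j(x)=\bigcup_{x'\in A_j(x)}B(x',r_j)$ satisfies $B(x,r_j)\subset\tilde A_j(x)\subset B(x,2r_j)$. Summing over the training sample, set
\[
N_j(x)=\sum_i\ind\{X_i\in\tilde A_j(x)\},\qquad S_j(x)=\sum_i(Y_i-\tfrac12)\,\ind\{X_i\in\tilde A_j(x)\}.
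\]

\begin{definition}
The \textbf{pilot} is $f_0(x)=\ind\{S_j(x)>0\}$, where $j\le J$ is the \emph{deepest} level with $|S_j(x)|>\sqrt{\ell N_j(x)}$. If there is no such level, $f_0(x)=0$.
\end{definition}

\begin{definition}
Given thresholds $b=(b_0,\dots,b_J)$, level $j$ \textbf{fires} at $x$ if $|S_j(x)|>b_jN_j(x)$. For $0\le k\le J$, the \textbf{pruned tree} is $f_{b,k}(x)=\ind\{S_j(x)>0\}$, where $j\le k$ is the \emph{shallowest} level that fires at $x$. If no level $j\le k$ fires, $f_{b,k}(x)=f_0(x)$.
\end{definition}

Thus $f_{b,k}$ is obtained from the full tree, with leaves labeled by the pilot, by turning into a leaf the first firing node of depth at most $k$ on each branch. Let $h_j=2Lr_j^\alpha$, which bounds $|\eta(x')-\eta(x)|$ for $x'\in\tilde A_j(x)$. We call $b$ \textbf{calibrated} if $2h_j\le b_j\le8h_j$ for all $j\le J$.

\subsection{Oracle Rates}

\begin{theorem}[Oracle Rates]\label{thm:oracle}
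If $b$ is calibrated, then for every profile $\sup_{(P,Q)\in\cT}\E\,\cE(f_{b,J})\lesssim\cR$.
\end{theorem}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
If $\cT$ is rich, every classifier $\hat h$ learned from the two samples satisfies $\sup_{(P,Q)\in\cT}\E\,\cE(\hat h)\gtrsim\cR$.
\end{theorem}

Calibration requires only $(L,\alpha)$. Adapting to the profile, to $\beta$ and to $d$ therefore costs nothing beyond constants.

\subsection{Adaptive Rates}

For classifiers $f,g$, let $V(f,g)$ be the number of held-out points on which they disagree. Let $G(f,g)$ be the number of held-out errors of $f$ minus the number of held-out errors of $g$.

\begin{algo}[Ordered Pruning]\label{alg}\
\begin{enumerate}
\item List the trees $f_{b,k}$ with $b_j=2^{u-jv/J}$, for $u,v,k\in\{0,\dots,J\}$.
\item Sort them by nondecreasing $V(f_0,\cdot)$, and set $f\leftarrow f_0$.
\item For each $g$ in this order: if $G(f,g)>2\sqrt{\ell\,V(f,g)}+8\ell$, set $f\leftarrow g$.
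\item Return $\hat f=f$.
\end{enumerate}
\end{algo}

Our first guarantee for $\hat f$ holds pair by pair and assumes only smoothness. For $t>0$ and $\lambda\ge1$ let
\[
\rho_t=\Big(\frac{t}{80L}\Big)^{1/\alpha},\qquad
\Psi_\lambda(t)=\int_{\{M\le t\}}\exp\Big\{-\frac{t^2\mu(B(x,\rho_t))}{2^{14}\lambda}\Big\}\,Q_X(dx).
\]
Roughly, $\Psi_\lambda(t)$ is the target mass of the points of margin at most $t$ that have fewer than $\lambda/t^2$ labels nearby.

\begin{theorem}[Adaptive Rates]\label{thm:instance}
If $\eta$ is $(L,\alpha)$-H\"older, then for all marginals $P_X,Q_X$,
\[
\E\,\cE(\hat f)\lesssim\frac1n+\min\Big\{\int_0^1\Psi_\ell,\quad \int_0^1\Psi_1+\inf_{0<\tau\le1}\Big(\int_0^\tau\Psi_\ell+\frac{\ell}{n_Q\tau}\Big)\Big\}.
\]
Here the constant and $n_0$ depend only on $(L,\alpha)$.
\end{theorem}

\subsection{Remarks on Algorithm \ref{alg}}

\paragraph{Why the order matters.} A calibrated tree $g=f_{b,k}$ overrules the pilot almost only at points of margin above $h_k/2$. When its turn comes, the incumbent $f$ overrules the pilot on no more held-out points than $g$ does. So at least half of the held-out points on which $f$ and $g$ disagree are points where $g$ overrules the pilot. The comparison then behaves as if the margin were at least of order $h_k$ everywhere, and it costs only $\ell/(n_Qh_k)$.

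\paragraph{Computation.} Each training point lies in at most $3^D$ envelopes per level, so the nonempty cells are tabulated with $O(3^DnJ)$ updates. Selection takes $O(n_QJ^3)$ further look-ups and comparisons, plus one sort, and a prediction takes $O(J)$ look-ups. We have not optimized the numerical constants.

\subsection{Main Result: The Sharp Localized Rate}

Call a profile \textbf{$K$-regular} if $(0,1]$ is a union of $K$ intervals on each of which $t^{-\gamma(t)}$ is nonincreasing. A step profile with $K$ values is $K$-regular, wherever its jumps lie. Let $\cT^{\Lip}\subset\cT$ be the class with $\alpha$ replaced by $1$ and all else unchanged, and let $\cR^{\Lip}$ be its rate.

\begin{theorem}[Sharp Adaptive Localized Rate]\label{thm:main}\
\begin{enumerate}
\item[(i)] For every profile, Algorithm \ref{alg} satisfies
\[
\sup_{(P,Q)\in\cT}\E\,\cE(\hat f)\lesssim\cR+\cS .
\]
\item[(ii)] Let $\cT$ be rich and $\alpha<1$. There is a constant $\delta>0$ such that every classifier $\hat h$ with $\sup_{\cT^{\Lip}}\E\,\cE(\hat h)\le n^{\delta}\cR^{\Lip}$ satisfies
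\[
\sup_{(P,Q)\in\cT}\E\,\cE(\hat h)\gtrsim\cR+\cS^* .
\]
If the profile is $K$-regular, then $\cS^*\ge\cS/(2K)$.
\end{enumerate}
\end{theorem}

The hypothesis of (ii) holds for any procedure that is minimax up to logarithms on $\cT^{\Lip}$, and in particular for Algorithm \ref{alg}. For bounded $K$, the rate $\cR+\cS$ can therefore be improved only by losing a power of $n$ on the Lipschitz class.

\begin{remark}
For profiles that are not $K$-regular with bounded $K$, the two parts of Theorem \ref{thm:main} may differ by a factor of at most $\log n$, and we do not determine the adaptive rate more precisely there. Theorems \ref{thm:oracle} and \ref{thm:lower} match for every rich class.
\end{remark}

\begin{corollary}[Constant exponent]\label{cor}
Let $\gamma$ be constant and $\kappa=\frac{2\alpha+\alpha\beta}{2\alpha+\alpha\beta+\gamma}$. Then
\[
\cR+\cS\asymp
\begin{cases}
(\ell/n_P)^{a(\gamma)} & \text{if } n_Q\le n_P^\kappa\,\ell^{1-\kappa},\\[2pt]
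(\ell/n_Q)^{\frac{\beta+1}{\beta+2}} & \text{if } n_P^\kappa\,\ell^{1-\kappa}\le n_Q\le n_P^\kappa\,\ell,\\[2pt]
\min\{n_P^{-a(\gamma)},\,n_Q^{-a(d)}\}\asymp\cR & \text{if } n_Q\ge n_P^\kappa\,\ell .
\end{cases}
\]
\end{corollary}

On rich classes with $\alpha<1$, the minimax rate is thus attainable adaptively exactly when $n_Q\gtrsim n_P^\kappa\log n$.

\section{Relation to Earlier Bounds}\label{sec:relation}

The main theorem of \cite{GK} (their Theorem 5) is obtained by choosing $\epsilon$ in a bound from their Section 5.2.3, which we write as
\begin{equation}\label{eq:GK}
\Gamma(\epsilon)=\min\Big\{\Big(\frac{\ell}{n_P}\Big)^{a(\gamma(\epsilon))},\Big(\frac{\ell}{n_Q}\Big)^{a(d)}\Big\}
+\ell\,\min\Big\{\frac{\epsilon^{-1-\gamma^*/\alpha}}{n_P},\frac{\epsilon^{-1-d/\alpha}}{n_Q}\Big\}.
\end{equation}

\begin{remark}
The arXiv version of \cite{GK} prints the second term without the factor $\ell$. That factor arises in their proof from the width of the confidence intervals, and it cannot be omitted. To see this, take a rich class with $n_Q=0$ and $\alpha<1$, and let $\gamma$ equal $d$ on $(0,\epsilon]$ and $\gamma^*>d$ above. Choose $\epsilon=n^{-\zeta}$ with $\zeta$ slightly below $\alpha/(2\alpha+\alpha\beta+\gamma^*)$. Then $\cR\asymp\epsilon^{-1-\gamma^*/\alpha}/n$ and $\cS^*\gtrsim\ell\,\cR$. Without the factor, the bound would be $O(\cR)$ on $\cT$ and $O(n^{-c}\cR)$ on $\cT^{\Lip}$ for some $c>0$, contradicting Proposition \ref{prop:price} below.
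\end{remark}

\begin{proposition}
For every profile and every $\epsilon\in(0,1]$, $\cR+\cS\lesssim\Gamma(\epsilon)$.
\end{proposition}

\begin{proof}
Both $\phi$ and $\psi$ are at most $\min\{t^\beta,\ell t^{-2-\gamma(t)/\alpha}/n_P,\ell t^{-2-d/\alpha}/n_Q\}$. On $(0,\epsilon]$ use $\gamma(t)\le\gamma(\epsilon)$ and \eqref{eq:cross}. On $(\epsilon,1]$ drop $t^\beta$ and use $\gamma(t)\le\gamma^*$.
\end{proof}

The gain can be large. In the following examples $n_Q=0$.

\begin{example}[Three steps]
Let $\alpha=1/2$ and $\beta=d=1$. Let $\gamma$ equal $1$ on $(0,n^{-1/10}]$, $2$ on $(n^{-1/10},n^{-1/14}]$, and $\gamma^*=3$ above. The last two intervals contribute $O(\ell n^{-1/2})$, so $\cR+\cS\asymp(\ell/n)^{2/5}$. In \eqref{eq:GK}, the second term is at least $n^{-3/10}$ if $\epsilon\le n^{-1/10}$, and the first is at least $n^{-2/7}$ otherwise. Hence $\inf_\epsilon\Gamma(\epsilon)\ge n^{-3/10}$.
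\end{example}

\begin{example}[A fixed profile]
When the profile does not vary with $n$, the two bounds have the same limiting exponent, but the gain can exceed every power of $\log n$. Let $\gamma(t)=d+(\log(e/t))^{-1/2}$, which is $1$-regular, with $\gamma^*=d+1$. Put $\zeta_0=\alpha/(2\alpha+\alpha\beta+d)$. Then $\cR+\cS\asymp\cS^*=(\ell/n)^{a(\gamma(t_n))}$, where $t_n=n^{-\zeta_0+o(1)}$ is the point at which the two finite terms of $\psi$ cross. In contrast, $\Gamma(\epsilon)\le n^{-a(d)+o(1)}$ forces $\epsilon\ge n^{-\zeta_1-o(1)}$ with $\zeta_1=\zeta_0\frac{\alpha+d}{\alpha+d+1}<\zeta_0$. For such $\epsilon$ we have $\gamma(\epsilon)-\gamma(t_n)\gtrsim\ell^{-1/2}$. Therefore $\inf_\epsilon\Gamma(\epsilon)\ge e^{c\sqrt{\log n}}(\cR+\cS)$ for some $c>0$.
\end{example}

\begin{example}[A fixed pair]
Example 1 of \cite{GK} takes $Q_X$ uniform on $[0,1]$, a source density proportional to a power of $x$, and $\eta(x)=x$, and obtains the rate $(\ell/n)^{1/2}$. Here $P_X(B(x,\rho_t))\gtrsim t$ on $\{M\le t\}$, so $\Psi_\ell(t)\le2t\,e^{-cnt^3/\ell}$. Theorem \ref{thm:instance} gives $(\ell/n)^{2/3}$.
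\end{example}

\begin{remark}
The exponents of \cite{FASF} control $\int\inf_{x'}P_X(B(x',r))^{-1}Q_X(dx)$ and its analogue for $Q_X$, where $x'$ ranges over $x$ and the points with $2C_\alpha\|x-x'\|^\alpha<M(x)$. Suppose their conditions hold with $C_\alpha\ge80L$. Then $B(x',\rho_t/2)\subset B(x,\rho_t)$ whenever $M(x)\le t$, so Lemma \ref{lem:class} below, and hence Theorem \ref{thm:main}(i), holds with their exponents in place of $\gamma$ and $d$. This gives an adaptive counterpart of their bound under our noise condition. We make no claim for smaller $C_\alpha$.
\end{remark}

\section{Analysis Details}\label{sec:analysis}

\subsection{Main Tools}

The first two lemmas are deterministic and are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:class}
For $(P,Q)\in\cT$, $t\in(0,1]$ and $\lambda\ge1$,
\[
\Psi_\lambda(t)\lesssim\min\Big\{t^\beta,\frac{\lambda}{n_Pt^{2+\gamma(t)/\alpha}},\frac{\lambda}{n_Qt^{2+d/\alpha}}\Big\}.
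\]
\end{lemma}

\begin{lemma}\label{lem:rates}\
\begin{enumerate}
\item[(a)] If $t\le s\le\min(2t,1)$, then $\phi(t)\lesssim\phi(s)$ and $\psi(t)\lesssim\psi(s)$.
\item[(b)] $\cR\gtrsim n^{-a(0)}\gtrsim\ell/n$, \ $\sup_t t\phi(t)\lesssim\cR$, \ and \ $\cS^*\lesssim\cR+\cS$.
\item[(c)] If the profile is $K$-regular, then $\cS\le2K\cS^*$.
\item[(d)] If $\cT$ is rich, there is a constant $\delta_1>0$ with $\int_{n^{-\delta_1}}^1\phi\lesssim n^{-\delta_1}\cR$.
\item[(e)] If $\cT$ is rich and $\alpha<1$, there is a constant $\delta>0$ with $\cR^{\Lip}\le n^{-2\delta}\cR$.
\end{enumerate}
\end{lemma}

We take $n_0$ so large that $20h_J\le1/n$ and $2^J\ge 8L$. Algorithm \ref{alg} then lists a calibrated $b$: choose $2^u\in[4L,8L)$ and $v=\lfloor\alpha J\rfloor$, so that $2^{-jv/J}\in[r_j^\alpha,2r_j^\alpha]$. We will often use that $h_0\ge2$, that $h_{j-1}\le2h_j$, and that
\begin{equation}\label{eq:scale}
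h_j\ge t/40\quad\Longrightarrow\quad \tfrac18h_j^2\,\mu(B(x,r_j))\ge2^{-14}t^2\mu(B(x,\rho_t)).
\end{equation}

Let $Z_j(x)=\sum_i(Y_i-\eta(X_i))\ind\{X_i\in\tilde A_j(x)\}$, summed over the training sample. Omitting the argument $x$, smoothness gives
\begin{equation}\label{eq:bias}
|S_j-N_j(\eta-\tfrac12)|\le h_jN_j+|Z_j| .
\end{equation}
The count $N_j$ is a sum of independent Bernoulli variables, with $\E N_j\ge\mu(B(x,r_j))/2$. Hence
\begin{equation}\label{eq:laplace}
\E\,e^{-sN_j}\le\exp\{-(1-e^{-s})\E N_j\}\le\exp\{-s\,\mu(B(x,r_j))/4\},\qquad 0\le s\le1 .
\end{equation}
Let $\Omega_j(x)=\{|Z_j(x)|\ge h_jN_j(x)/2\}$. This event contains $\{N_j(x)=0\}$.

\begin{lemma}[One level]\label{lem:level}
Let $b$ be calibrated. Level $j$ can fire only if $h_j<1/4$, and for such $j$ we have $\pr(\Omega_j(x))\le2\exp\{-h_j^2\mu(B(x,r_j))/8\}$. Outside $\Omega_j(x)$:
\begin{enumerate}
\item[(a)] if level $j$ fires at $x$, then $M(x)>h_j/2$ and $\ind\{S_j(x)>0\}=f^*(x)$;
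\item[(b)] if $M(x)\ge10h_j$, then level $j$ fires at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from $|S_j|\le N_j/2$ and $b_j\ge2h_j$. Given the covariates, Hoeffding's inequality bounds the probability of $\Omega_j(x)$ by $2e^{-h_j^2N_j/2}$, and we apply \eqref{eq:laplace}. Outside $\Omega_j(x)$ we have $N_j>0$, and the right side of \eqref{eq:bias} is less than $\frac32h_jN_j$. Then (a) follows from $b_j\ge2h_j$, and (b) from $b_j\le8h_j$.
\end{proof}

\subsection{Upper Bounds}

\subsubsection{Pruned Trees}

All the noise affecting calibrated trees is collected in
\[
W(x)=\sum_{j\le J:\ h_j<1/4}h_j\,\ind\{M(x)<20h_j\}\,\ind_{\Omega_j(x)},\qquad w=\int W\,dQ_X .
\]
For $\tau\in(0,1]$ let $\cE_0(\tau)=2\int_{\{M\le\tau/2\}}M\,\ind\{f_0\ne f^*\}\,dQ_X$, so that $\cE_0(1)=\cE(f_0)$.

\begin{lemma}\label{lem:w}
$\E\,w\lesssim\int_0^1\Psi_1$.
\end{lemma}

\begin{proof}
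For $j$ with $h_j<1/4$, the intervals $I_j=[20h_j,20h_{j-1})$ are disjoint, lie in $(0,10)$, and have length $20(2^\alpha-1)h_j$. By Lemma \ref{lem:level} and \eqref{eq:scale}, level $j$ contributes at most $2h_j\Psi_1(t)$ to $\E\,w$, for every $t\in I_j$. Averaging over $I_j$ and summing gives $\E\,w\lesssim\int_0^{10}\Psi_1$. Since $M\le 1/2$, the function $\Psi_1$ is nonincreasing on $[1/2,\infty)$, so $\int_1^{10}\Psi_1\le18\int_{1/2}^1\Psi_1$.
\end{proof}

\begin{lemma}\label{lem:pruned}
Let $b$ be calibrated and $g=f_{b,k}$. Then:
\begin{enumerate}
\item[(a)] $\cE(g)\le40w+\cE_0(\tau)$ whenever $20h_k\le\tau\le1$;
\item[(b)] for every classifier $f$, $\ h_k\,Q_X(g\ne f_0,\ f=f_0)\le w+\cE(f)+\cE(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $g(x)\ne f^*(x)$ and $M(x)>0$. Let $i$ be the least integer with $10h_i\le M(x)$. Then $i\ge1$, $h_i<1/4$ and $M(x)<20h_i$. There are three cases.
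\begin{itemize}
\item Some level $j\le\min(i,k)$ fires. The shallowest such $j$ gives the wrong label, so $\Omega_j(x)$ occurs by Lemma \ref{lem:level}(a). Thus $M(x)<20h_j\le20W(x)$.
\item No such level fires and $i\le k$. Then $\Omega_i(x)$ occurs by Lemma \ref{lem:level}(b), and $M(x)<20h_i\le20W(x)$.
\item No such level fires and $k<i$. Then $f_0(x)=g(x)\neq f^*(x)$ and $M(x)<10h_k\le\tau/2$.
\end{itemize}
Integrating $2M$ over these cases proves (a).

(b) Suppose $g(x)\ne f_0(x)=f(x)$. Then some level $j\le k$ fires at $x$. If $M(x)\le h_k/2$, then $M(x)\le h_j/2$, so $\Omega_j(x)$ occurs and $W(x)\ge h_j\ge h_k$. In every case, therefore, $h_k\le W(x)+2M(x)$. One of $f,g$ differs from $f^*$ at $x$, and integration proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Lemma \ref{lem:pruned}(a) with $k=J$ and $\tau=1/n$ gives $\cE(f_{b,J})\le40w+1/n$. Now apply Lemmas \ref{lem:w}, \ref{lem:class} and \ref{lem:rates}(b).
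\end{proof}

\subsubsection{Adaptive Rates}

\begin{lemma}[Pilot]\label{lem:pilot}
For $\tau\in(0,1]$, $\ \E\,\cE_0(\tau)\lesssim1/n+\int_0^\tau\Psi_\ell$.
\end{lemma}

\begin{proof}
Points with $M(x)<10h_J$ contribute at most $1/n$. Fix any other $x$, and let $i\le J$ be the least integer with $10h_i\le M(x)$. Say $\eta(x)>1/2$, the other case being symmetric. By Hoeffding's inequality, with probability at least $1-2(J+1)/n^2$ we have $|Z_j|\le\sqrt{\ell N_j}$ for all $j\le J$. On this event, \eqref{eq:bias} gives
\[
S_j\ge9h_iN_j-\sqrt{\ell N_j}\qquad\text{for all } j\ge i.
\]
So every level $j\ge i$ that passes the pilot's test has $S_j>0$, and level $i$ passes it if $h_i^2N_i\ge\ell$. By Markov's inequality and \eqref{eq:laplace} with $s=h_i^2/\ell$,
\[
\pr(f_0(x)\ne f^*(x))\le\frac{2(J+1)}{n^2}+e\cdot\exp\Big\{-\frac{h_i^2\mu(B(x,r_i))}{4\ell}\Big\}.
\]
For $t\in[M(x),2M(x)]$ we have $h_i\ge t/40$. By \eqref{eq:scale}, $M(x)$ times the last exponential is at most
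\[
\int_{M(x)}^{2M(x)}\exp\{-t^2\mu(B(x,\rho_t))/(2^{14}\ell)\}\,dt .
\]
Integrate over $\{M\le\tau/2\}$ and exchange the two integrals.
\end{proof}

The next lemma is where the ordering in Algorithm \ref{alg} is used.

\begin{lemma}[Ordered selection]\label{lem:select}
Let $m\ge1$. With probability at least $1-C/n$, where $C$ is universal, we have $\cE(\hat f)\le\cE(f_0)$ and
\[
\cE(\hat f)\le3\,\cE(f_{b,k})+w+\frac{104\,\ell}{m\,h_k}
\]
for every listed calibrated $b$ and every $k\le J$ with $h_k\le1$.
\end{lemma}

\begin{proof}
Condition on the training sample, which fixes $f_0$, $w$ and the listed trees. For i.i.d.\ variables $\xi_1,\dots,\xi_m\in[-1,1]$ with $\E\xi_1^2=q$, Bernstein's inequality \cite[Theorem 2.10]{BLM} gives
\begin{equation}\label{eq:bern}
\Big|\sum_i\xi_i-m\,\E\xi_1\Big|\le2\sqrt{mq\ell}+2\ell
\end{equation}
with probability at least $1-2/n^2$. For indicators, \eqref{eq:bern} implies $|(\sum_i\xi_i)^{1/2}-\sqrt{mq}|\le3\sqrt\ell$.

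Let $U(f,g)$ count the held-out points in $\{g\ne f_0,\ f=f_0\}$. Apply \eqref{eq:bern} to $G(f,g)$, $V(f,g)$ and $U(f,g)$, for all ordered pairs taken from $f_0$ and the list. There are $O(J^6)$ pairs, so all these bounds hold with probability at least $1-C/n$. We work on that event. The value of $q$ is $Q_X(f\ne g)$ for both $G$ and $V$, so
\begin{equation}\label{eq:test}
\big|G(f,g)-m(\cE(f)-\cE(g))\big|\le2\sqrt{\ell\,V(f,g)}+8\ell .
\end{equation}
Every replacement in step 3 therefore lowers the excess risk. In particular $\cE(\hat f)\le\cE(f_0)$.

Let $g=f_{b,k}$, and let $f$ be the incumbent when $g$ is examined. If $g$ replaces $f$, then $\cE(\hat f)\le\cE(g)$ and we are done. Otherwise \eqref{eq:test} gives
\[
m(\cE(f)-\cE(g))\le4\sqrt{\ell\,V(f,g)}+16\ell .
\]
The ordering ensures $V(f_0,f)\le V(f_0,g)$, which is equivalent to $U(g,f)\le U(f,g)$. Labels are binary, so
\[
V(f,g)=U(f,g)+U(g,f)\le2U(f,g).
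\]
With $q=Q_X(g\ne f_0,\ f=f_0)$ we have $\sqrt{U(f,g)}\le\sqrt{mq}+3\sqrt\ell$. Hence
\[
\cE(f)-\cE(g)\le6\sqrt{\frac{q\ell}{m}}+\frac{34\ell}{m}\le\frac{h_kq}{2}+\frac{52\,\ell}{m\,h_k}.
\]
By Lemma \ref{lem:pruned}(b), $h_kq\le w+\cE(f)+\cE(g)$. Rearranging, and using $\cE(\hat f)\le\cE(f)$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:instance}]
If $m=0$ then $\hat f=f_0$. Otherwise $\E\,\cE(\hat f)\le\E\,\cE(f_0)+C/n$ by Lemma \ref{lem:select}. In both cases the first bound follows from Lemma \ref{lem:pilot} with $\tau=1$.

The second bound is trivial if $n_Q\le1$ or $\tau<1/n$, because $\cE\le1$. Otherwise $m\ge n_Q/3$, and the least $k$ with $20h_k\le\tau$ satisfies $1\le k\le J$ and $\tau/40<h_k\le1$. By Lemmas \ref{lem:select} and \ref{lem:pruned}(a),
\[
\E\,\cE(\hat f)\lesssim\E\,w+\E\,\cE_0(\tau)+\frac{\ell}{n_Q\tau}+\frac1n .
\]
Lemmas \ref{lem:w} and \ref{lem:pilot} complete the proof.
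\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\psi_P(t)=\min\{t^\beta,\ell t^{-2-\gamma(t)/\alpha}/n_P\}$. Lemma \ref{lem:class} gives $\Psi_1\lesssim\phi$ and $\Psi_\ell\lesssim\psi_P$, and Lemma \ref{lem:rates}(b) gives $1/n\lesssim\cR$. If $\psi=\psi_P$ on $(0,1]$, use the first bound of Theorem \ref{thm:instance}.

Otherwise let $\tau>0$ be the infimum of the set $\{t:\psi(t)<\psi_P(t)\}$. Then $\int_0^\tau\psi_P\le\cS$. For $t$ in that set, $\ell/(n_Qt)=t\psi(t)\le\cS^*$. Letting $t$ approach $\tau$ gives $\ell/(n_Q\tau)\le\cS^*\lesssim\cR+\cS$. Now use the second bound of Theorem \ref{thm:instance}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Using \eqref{eq:cross} for the upper bounds, and integrating $t^\beta$ up to the first crossing point for the lower bounds,
\[
\cR\asymp\min\{n_P^{-a(\gamma)},n_Q^{-a(d)}\},\qquad\cS\asymp\min\{(\ell/n_P)^{a(\gamma)},(\ell/n_Q)^{a(0)}\}.
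\]
Since $a(\gamma)=\kappa\,a(0)$, in the first two cases $\cS$ has the stated order and $\cS\gtrsim n_P^{-a(\gamma)}\gtrsim\cR$. In the third case $(\ell/n_Q)^{a(0)}\le n_P^{-a(\gamma)}$. There we also have $\ell\lesssim\log n_Q$, and $a(0)>a(d)$, so $(\ell/n_Q)^{a(0)}\lesssim n_Q^{-a(d)}$. Thus $\cS\lesssim\cR$.
\end{proof}

\subsection{Lower Bounds}

Both constructions use finitely supported marginals. Let $e_1$ be the first coordinate vector, $z_0=(1,\dots,1)$, and $\chi(x)=\frac12(\frac14-\|x-z_0\|)_+$. The point $z_0$ will carry all leftover mass. For $t\le1/4$, the Kullback--Leibler divergence between the Bernoulli laws with means $\frac12\pm t$ is $2t\log\frac{1+2t}{1-2t}\le16t^2$.

\subsubsection{The Minimax Rate}

To recover the whole integral $\cR$, we place hard points at all margins simultaneously.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: margins.} Let $T=\min\{n^{-\delta_1},(4/(n_Q\cR))^{\alpha/(\alpha+d)}\}$. Then $\int_T^1\phi\le\cR/4$, either by Lemma \ref{lem:rates}(d) or by integrating the last term of $\phi$. As $\phi\le1$, it follows that $\int_{\cR/4}^T\phi\ge\cR/2$.

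Let $t_k=r_k^\alpha/2$ and $\mathcal K=\{k:\cR/4\le t_k\le2T\}$. Then $|\mathcal K|\lesssim\ell$, and Lemma \ref{lem:rates}(a) gives $\sum_{k\in\mathcal K}t_k\phi(t_k)\asymp\cR$. For a small constant $c_1>0$ and $k\in\mathcal K$, put
\[
q_k=c_1\phi(t_k),\qquad m_k=\max\{1,\lceil n_Qq_kt_k^2\rceil\}.
\]
Using $\cR/4\le t_k\le2T$ and $n_Q\cR T\le4T^{-d/\alpha}$, we get
\begin{equation}\label{eq:budget}
\sum_kq_k\lesssim c_1,\qquad\sum_km_k\lesssim\ell+c_1T^{-d/\alpha},
\end{equation}
with constants independent of $c_1$.

\emph{Step 2: sites.} Let $\bar r=(4T)^{1/\alpha}$, so that $r_k\le\bar r$ on $\mathcal K$. Let $\omega=2^{-D/d}\le1/2$, let $s$ be the largest integer with $\omega^s\ge8\bar r$, and set
\[
\cZ=\Big\{\tfrac14\sum_{i=1}^s\omega^iv_i:\ v_1,\dots,v_s\in\{0,1\}^D\Big\}\subset[0,\tfrac14]^D .
\]
Distinct digit sequences give points at distance at least $\omega^s/4\ge2\bar r$. Thus $|\cZ|=\omega^{-sd}$ and $T^{-d/\alpha}\lesssim|\cZ|\le(8\bar r)^{-d}$.

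For $r\le1$ choose $i$ with $\omega^i\le r<\omega^{i-1}$. Grouping points by their first $\min(i,s)$ digits splits $\cZ$ into at most $2^Dr^{-d}$ groups of equal size and of diameter less than $r$. In particular,
\begin{equation}\label{eq:regular}
|\cZ\cap B(z,r)|\ge2^{-D}r^d\,|\cZ|\qquad\text{for all }z\in\cZ .
\end{equation}

By \eqref{eq:budget} and $T\le n^{-\delta_1}$, we can fix $c_1\le2^{-\gamma^*/\alpha}$ so small that $\sum q_k\le1/4$ and, for $n\ge n_0$, $\sum m_k\le|\cZ|$. For each $k$ choose $m_k$ points of $\cZ$, all distinct, and call them \emph{sites of type $k$}. Put $r(z)=r_k$ at a site of type $k$, and $r(z)=0$ at the unused points of $\cZ$. For $z\in\cZ$ let $z'=z+r(z)e_1$.

\emph{Step 3: distributions.} The marginal $Q_X$ puts mass $q_k/m_k$ on each site of type $k$, and the rest on $z_0$. The marginal $P_X$ puts mass $p_k=q_kr_k^{\gamma(t_k)}$ on each site of type $k$, mass $1/(4|\cZ|)$ on each $z'$, and the rest on $z_0$. Since $\sum m_kp_k\le|\cZ|\bar r^d\sum q_k\le1/4$, we have $P_X(\{z_0\})\ge1/2$. For signs $\sigma_z\in\{-1,1\}$ indexed by the sites, let
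\[
\eta_\sigma(x)=\tfrac12+\chi(x)+\tfrac12\sum_z\sigma_z\big(r(z)^\alpha-\|x-z\|^\alpha\big)_+ .
\]
The margin is $t_k$ at a site of type $k$ and $1/8$ at $z_0$, and $\eta_\sigma(z')=1/2$ for every $z\in\cZ$.

\emph{Step 4: membership in $\cT$.} The bumps, including $\chi$, are $(\frac12,\alpha)$-H\"older and are nonzero on disjoint sets, so $\eta_\sigma$ is $(1,\alpha)$-H\"older. The noise condition is trivial if $\beta=0$ or $t\ge1/8$. Otherwise
\[
Q_X(M\le t)\le\sum_{t_k\le t}t_k^\beta\le\frac{t^\beta}{1-2^{-\alpha\beta}} .
\]
The groups of Step 2 show that $\cX_Q$ is covered by at most $(2^D+1)r^{-d}$ balls of radius $r$.

For \eqref{eq:grid}, we first claim that $P_X(B(z,r))\ge4^{-D-1}r^d$ for every site $z$ and every $r\in(r(z),1)$. If $r\le2\bar r$, the ball contains $z'$, whose mass is at least $r^d/4$. If $r>2\bar r$, the ball contains $y'$ for all $y\in\cZ\cap B(z,r/2)$, and \eqref{eq:regular} applies. The same bound holds at $z_0$ for all $r<1$.

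Now take an $r$-grid of $\cX_Q\cap\{M\le t\}$. Its centres are $r$-separated, so each point lies in at most $4^D$ of its sets. The sets centred at $z_0$, or at sites with $r(z)<r$, therefore contribute at most $4^{2D+1}r^{-d}\le4^{2D+1}r^{-\gamma(t)}$ to \eqref{eq:grid}. Any other set is centred at a site of some type $k$ with $r_k\ge r$ and $t_k\le t$. It contains no other atom of $Q_X$, because $2r\le2\bar r$. Its ratio is thus at most $q_k/(m_kp_k)=r_k^{-\gamma(t_k)}/m_k$. These sets contribute at most
\[
\sum_{k:\ r_k\ge r}r_k^{-\gamma(t)}\le\frac{r^{-\gamma(t)}}{1-2^{-d}} .
\]
Since $\cT$ is rich, all the constructed pairs belong to it.

\emph{Step 5: testing.} Two sign vectors that differ only at one site of type $k$ give sample laws with divergence at most
\[
16t_k^2\,(n_Pp_k+n_Qq_k/m_k)\le16\,(c_12^{\gamma^*/\alpha}+1)\le32 .
\]
The two error probabilities of any test between laws at divergence $\mathrm{KL}$ sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Lemma 2.6]{Tsy}. So under uniformly random $\sigma$, each site is misclassified by $\hat h$ with probability at least $e^{-32}/4$. The average excess risk is at least $\frac12e^{-32}\sum_kt_kq_k\gtrsim\cR$.
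\end{proof}

\subsubsection{The Cost of Adaptation}

\begin{proposition}\label{prop:price}
Let $\cT$ be rich and $\delta>0$. If $\sup_{\cT^{\Lip}}\E\,\cE(\hat h)\le n^{-\delta}\cR$, then $\sup_{\cT}\E\,\cE(\hat h)\gtrsim\cR+\cS^*$. The constant and $n_0$ may also depend on $\delta$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:lower}, it suffices to prove a lower bound of order $t\psi(t)$ for each $t$ with $t\psi(t)\ge\cR$. We have $t\psi(t)\le2\ell t^{-1-\gamma^*/\alpha}/n$ and $\cR\gtrsim n^{-a(0)}$ with $a(0)<1$. So every such $t$ is at most $1/16$ once $n\ge n_0$.

Let $\rho=(4t)^{1/\alpha}\le1/4$ and $q=c_2\psi(t)$, for a small constant $c_2\le1/4$. Let $Q_X$ put mass $q$ on the origin and the rest on $z_0$. Let $P_X$ put mass $q\rho^{\gamma(t)}$ on the origin, $1/4$ on $\rho e_1$, and the rest on $z_0$. Define
\[
\eta_0(x)=\tfrac12+t+\chi(x),\qquad\eta_1(x)=\eta_0(x)-\tfrac12(\rho^\alpha-\|x\|^\alpha)_+ .
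\]
Then $\eta_0$ is $1$-Lipschitz and $\eta_1$ is $(1,\alpha)$-H\"older. They equal $\frac12+t$ and $\frac12-t$ at the origin, and they agree at the other two atoms. The noise and dimension conditions hold because $q\le t^\beta$, $M(z_0)\ge1/8$ and $|\cX_Q|=2$.

An $r$-grid of $\cX_Q\cap\{M\le s\}$ has at most two sets. A set centred at $z_0$, or at the origin with $r>\rho$, has ratio at most $4$. A set centred at the origin with $r\le\rho$ requires $s\ge t$ and excludes $z_0$, so its ratio is at most $\rho^{-\gamma(t)}\le r^{-\gamma(s)}$. Hence the pair with $\eta_0$ lies in $\cT^{\Lip}$, and the pair with $\eta_1$ lies in $\cT$.

Let $\pr_0,\pr_1$ be the two sample laws. For $c_2$ small enough,
\[
\mathrm{KL}(\pr_1\|\pr_0)\le16t^2q\,(n_P\rho^{\gamma(t)}+n_Q)\le16c_2(4^{\gamma^*/\alpha}+1)\,\ell\le\delta\ell/4 .
\]
Let $A$ be the event that $\hat h$ labels the origin $0$. The assumption on $\hat h$ gives $2tq\,\pr_0(A)\le n^{-\delta}\cR$, so $\pr_0(A)\le n^{-\delta}/(2c_2)$. By the data processing inequality,
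\[
\mathrm{KL}(\pr_1\|\pr_0)\ge\pr_1(A)\log\frac1{\pr_0(A)}-\log2 .
\]
Thus $\pr_1(A)\le1/2$ for $n\ge n_0$, and the expected excess risk under $\eta_1$ is at least $tq=c_2\,t\psi(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $\delta$ from Lemma \ref{lem:rates}(e). Then $n^\delta\cR^{\Lip}\le n^{-\delta}\cR$, so Proposition \ref{prop:price} applies. The last assertion is Lemma \ref{lem:rates}(c).
\end{proof}

\appendix

\section{Proofs of Auxiliary Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:class}]
The bound $t^\beta$ is the noise condition. For the other two, we use $e^{-z}\le1/z$ and covering arguments of the kind found in \cite{PMW,GK}.

Let $H=\cX_Q\cap\{M\le t\}$ and $r=\rho_t/4$. Take a maximal subset of $H$ whose points are at mutual distance at least $2r$. Intersect the Voronoi cell of each such point $z$, with ties broken by index, with $B(z,2r)$. This gives an $r$-grid $\xi$ of $H$, and $E\subset B(x,\rho_t)$ whenever $x\in E\in\xi$. Therefore
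\[
\int_H\frac{Q_X(dx)}{P_X(B(x,\rho_t))}\le\sum_{E\in\xi}\frac{Q_X(E)}{P_X(E)}\le C_\gamma(\rho_t/4)^{-\gamma(t)}\lesssim t^{-\gamma(t)/\alpha}.
\]
Next, cover $\cX_Q$ by at most $C_d(\rho_t/2)^{-d}$ balls of radius $\rho_t/2$. Each is contained in $B(x,\rho_t)$ for all of its points $x$, so each contributes at most $1$ to $\int Q_X(B(x,\rho_t))^{-1}Q_X(dx)$. That integral is thus $\lesssim t^{-d/\alpha}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rates}]
(a) Monotonicity of $\gamma$ gives $s^{-\gamma(s)}\ge s^{-\gamma(t)}\ge2^{-\gamma^*}t^{-\gamma(t)}$. All other factors are fixed powers.

(b) The first claim follows from $\phi(t)\ge\min\{t^\beta,1/(nt^2)\}$ and $a(0)<1$. For $t\le1/2$, integrating (a) over $[t,2t]$ gives $t\phi(t)\lesssim\cR$ and $t\psi(t)\lesssim\cS$. For $t>1/2$, both $\phi(t)$ and $\psi(t)$ are $\lesssim\ell/n\lesssim\cR$.

(c) On each of the $K$ intervals, $\psi(t)=\min\{t^\beta,v(t)/t^2\}$ with $v$ nonincreasing. The interval thus splits into a left part where $\psi=t^\beta$ and a right part where $\psi=v/t^2$. For $s$ in the left part, the integral over that part up to $s$ is at most $s^{\beta+1}=s\psi(s)$. For $s$ in the right part, the integral over that part beyond $s$ is at most $v(s)/s=s\psi(s)$. So each part contributes at most $\cS^*$.

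(d) Since $d\le\gamma^*$, we have $\phi(t)\le2t^{-2-\gamma^*/\alpha}/n$. With $\delta_1=\frac{1-a(0)}{2(1+\gamma^*/\alpha)}$, the integral is at most $2n^{-a(0)}n^{-(1-a(0))/2}\lesssim n^{-\delta_1}\cR$.

(e) Let $\phi^{\Lip}\le\phi$ denote $\phi$ with $\alpha$ replaced by $1$. Since $\alpha<1$ and $d>0$, there is $\zeta\in(0,1)$ with $(1-\zeta)(1+g/\alpha)\ge1+g+\zeta$ for all $g\in[d,\gamma^*]$. For $t\le1$ put $s=t^{1-\zeta}\ge t$. Comparing the three terms one at a time, and using $\gamma(s)\ge\gamma(t)$ and (b), we get
\[
t^{1-\zeta}\phi^{\Lip}(t)\le s\,\phi(s)\lesssim\cR .
\]
Integrate this bound on $\phi^{\Lip}$ over $(0,n^{-\delta_1}]$, and use (d) on the rest of $(0,1]$. This gives $\cR^{\Lip}\lesssim n^{-\zeta\delta_1}\cR$, so $\delta=\zeta\delta_1/3$ works for $n\ge n_0$.
\end{proof}

\end{document}
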